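# Regularization in Multivariate Regression with Bounded Noise: The Chebyshev Radius of Two Matrix Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of an $n\times p$ matrix $Z$ in the model $B=AZ+W$ when the noise and the parameter obey quadratic bounds in the semidefinite order. The feasible set, assumed bounded and strictly feasible, is an intersection of two matrix ellipsoids. Its Chebyshev radius in the spectral norm is the best error guarantee that the data allow. For complex vectors, Beck and Eldar showed that a single Tikhonov ellipsoid gives this radius exactly. For matrices, a single Tikhonov ellipsoid can overestimate it by an arbitrarily large factor, already in size $3\times3$. We average instead along the whole Tikhonov path, which leads to a semidefinite program with $n+p+1$ scalar variables. In the complex domain we prove that it gives the radius within a factor $40\ln(n+p)$, however thin the intersection. Over either field, the gap of this relaxation can be of order $\ln(n+p)$, and approximating the radius within any constant factor is NP-hard. In the real domain we obtain the factor $O(\ln(n+p)(\ln p+1/\tau))$, provided that some feasible point satisfies one of the two bounds with relative margin $\tau$. The other bound may be tight.

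**Key words.** Chebyshev center, quadratic matrix inequality, Tikhonov regularization, semidefinite relaxation, bounded error estimation

**AMS subject classifications.** 90C22, 90C26, 65F30, 68Q17

## 1. Introduction

When several responses are measured against the same regressors, the data follow the linear model

$$B=AZ+W. \tag{1}$$

Here $A$ and $B$ are known, $W$ is noise, and $Z\in\mathbb F^{n\times p}$ is to be estimated, with $\mathbb F=\mathbb R$ or $\mathbb C$. The identification of a linear dynamical system from measured trajectories is a standard example. If $A$ is ill-conditioned, the least-squares solution is usually replaced by a Tikhonov estimator

$$(A^*A+\lambda L^*L)^{-1}A^*B,\qquad \lambda>0. \tag{2}$$

We ask how accurately the observed data determine $Z$, and whether this accuracy can be certified efficiently.

### 1.1. Bounded error estimation for matrices

Suppose that $Z^*L^*LZ\preceq Q_0$ and $W^*W\preceq Q_1$ for given matrices $Q_0,Q_1$. Spectral-norm bounds correspond to multiples of the identity. The feasible parameter set is

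$$\Omega=\{Z:\ Z^*L^*LZ\preceq Q_0,\ \ (AZ-B)^*(AZ-B)\preceq Q_1\}. \tag{3}$$

The smallest error that any estimate can guarantee is the Chebyshev radius

$$r(\Omega)=\min_{\hat Z}\max_{Z\in\Omega}\|Z-\hat Z\|. \tag{4}$$

Every point of $\Omega$ has worst-case error at most $2r(\Omega)$. The difficulty lies in bounding $r(\Omega)$ itself, which requires maximizing a norm over $\Omega$.

For $p=1$ and $\mathbb F=\mathbb C$, Beck and Eldar [2] solved (4) exactly. The center is an estimator (2), and the radius is the value of a convex program in two variables. Their relaxed Chebyshev center (RCC) need not be exact over $\mathbb R$; see [6, 9] for the real vector case. For matrices with a *single* quadratic constraint, the matrix S-lemma [18] is lossless, and Shakouri, van Waarde, and Camlibel [15] found the center and radius in closed form. With several matrix constraints, multiplier methods such as [4] provide sufficient conditions.

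Approximation guarantees for semidefinite relaxations usually require a common center, or a point well inside all the constraints [3, 14, 16]. Such a point can be created by enlarging the constraints, but this may increase $r(\Omega)$ by an unbounded factor. The problem is most acute when the two ellipsoids barely overlap, which is when the data are most informative. Our guarantees are relative to the radius of $\Omega$ itself.

### 1.2. Paper layout and main results

Throughout, $\Omega$ is bounded and strictly feasible, and $N=n+p$. Section 2 collects the tools. In section 3 we define a matrix-weighted average of the estimators (2), together with an error bound $R(\Omega)$ given by a semidefinite program (SDP). The main result, Theorem 3.5, states that for $\mathbb F=\mathbb C$,

$$r(\Omega)\le R(\Omega)\le 40\ln N\cdot r(\Omega).$$

No assumption is made on the centers, the conditioning, or the amount of overlap. The restriction to two constraints matters: for three discs in $\mathbb C$ meeting in a small triangle, the usual relaxation already has an unbounded gap.

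Section 4 treats $\mathbb F=\mathbb R$. There we obtain a polylogarithmic factor when one of the two bounds is loose by a fixed proportion, as the noise bound is in the experiments of [2]. Without such a margin the real relaxation can be arbitrarily conservative.

Section 5 proves three lower bounds, valid over both fields and for general $Q_0,Q_1$:

- The direct matrix analogue of the RCC has an unbounded gap for $n=p=3$.
- No polynomial-time algorithm approximates $r(\Omega)$ within a constant factor unless P = NP.
- The ratio $R/r$ can be of order $\ln N$, so Theorem 3.5 is sharp up to a constant.

Section 6 restates the main result as an approximate matrix S-lemma.

### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$, $\|\cdot\|_1$ for the Frobenius and trace norms. A contraction is a matrix of norm at most one. The symbols $X^*$ and $X^\dagger$ denote the conjugate transpose and the pseudoinverse. Boldface letters denote block matrices and block vectors.

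## 2. Pairs of matrix ellipsoids: A review

We work with

$$\Omega=\{Z\in\mathbb F^{n\times p}: f_0(Z)\preceq0,\ f_1(Z)\preceq 0\},\qquad f_i(Z)=(Z-Z_i)^*A_i(Z-Z_i)-S_i. \tag{5}$$

The standing assumptions are that $A_i\succeq0$, that $A_0+A_1\succ0$, and that some $Z$ satisfies both inequalities strictly. Up to translation, these are exactly the bounded, strictly feasible sets (3).

For $0<t<1$, completing the square gives

$$f_t(Z):=(1-t)f_0(Z)+tf_1(Z)=(Z-Z_t)^*A_t(Z-Z_t)-S_t,$$

where $A_t=(1-t)A_0+tA_1\succ0$. Strict feasibility implies $S_t\succ0$. For the set (3), $Z_t$ is the estimator (2) with $\lambda=(1-t)/t$. We call $\{f_t\preceq0\}$ a *Tikhonov ellipsoid*. It contains $\Omega$, and

$$f_t(Z)\preceq0\iff\|A_t^{1/2}(Z-Z_t)S_t^{-1/2}\|\le1\iff (Z-Z_t)S_t^{-1}(Z-Z_t)^*\preceq A_t^{-1}. \tag{6}$$

Write $f_t(Z)=\binom ZI^*J_t\binom ZI$. The Hermitian $N\times N$ matrix $J_t$ is affine in $t$, and block elimination gives

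$$J_t^{-1}=\begin{pmatrix}A_t^{-1}-Z_tS_t^{-1}Z_t^*&-Z_tS_t^{-1}\\-S_t^{-1}Z_t^*&-S_t^{-1}\end{pmatrix}. \tag{7}$$

The determinant of $J_t$ has constant sign on $(0,1)$. Hence $|\det J_t|\,J_t^{-1}$ is a matrix polynomial in $t$ of degree at most $N-1$. For $a\in\mathbb F^n$ and $y\in\mathbb F^p$, put

$$\sigma_t(a,y)=\binom a{-y}^*J_t^{-1}\binom a{-y}=a^*A_t^{-1}a-(y-Z_t^*a)^*S_t^{-1}(y-Z_t^*a).$$

Three operations preserve the class (5).

*Weights.* For invertible $U,V$, the set $U\Omega V$ has data $(U^{-*}A_iU^{-1},\,UZ_iV,\,V^*S_iV)$.

*Adjoints.* If $A_0,A_1\succ0$, then $\Omega^*=\{Z^*:Z\in\Omega\}$ has data $(S_i^{-1},Z_i^*,A_i^{-1})$, as in (6).

*Amplification.* Let $\Omega^{(k)}\subset\mathbb F^{kn\times kp}$ be the set with data $(I_k\otimes A_i,\,I_k\otimes Z_i,\,I_k\otimes S_i)$. This is the device behind the matricial relaxations of [11]. Its function $\sigma_t$ is the sum of $\sigma_t$ over the $k$ blocks, and $(\Omega^*)^{(k)}=(\Omega^{(k)})^*$. Since $I_k\otimes A_i\succeq hh^*\otimes A_i$ for a unit vector $h$,

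$$\mathbf Z\in\Omega^{(k)},\ \|h\|=1\quad\Longrightarrow\quad(h\otimes I)^*\mathbf Z(h\otimes I)\in\Omega. \tag{8}$$

The next two lemmas are tools, and we claim no novelty for them. The first is a matrix relative of Yuan's lemma [19]; compare also [13]. When $Z_0=Z_1$, the second is the finite-dimensional case of Ameur's theorem on Hilbert couples [1]. We include proofs of the forms needed here.

**Lemma 2.1.** *Let $g_i(X)=X^*C_iX+D_i^*X+X^*D_i+E_i$, with $C_i\succeq0$ and $E_i=E_i^*$, for $i=0,1$. Suppose that for every $t\in[0,1]$ some $X_t$ satisfies $(1-t)g_0(X_t)+tg_1(X_t)\prec0$. Then some $X$ satisfies both $g_0(X)\prec0$ and $g_1(X)\prec0$.*

*Proof.* Otherwise the open convex set $\{(g_0(X)+U_0,\,g_1(X)+U_1):U_i\succ0\}$ misses the origin. Separation gives $P_0,P_1\succeq0$, not both zero, with

$$\operatorname{tr}P_0g_0(X)+\operatorname{tr}P_1g_1(X)\ge0\quad\text{for all }X.$$

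By simultaneous diagonalization,

$$P_0=\sum_j(1-t_j)u_ju_j^*,\qquad P_1=\sum_jt_ju_ju_j^*,$$

with linearly independent $u_j$ and $t_j\in[0,1]$. Choose $X$ such that $Xu_j=X_{t_j}u_j$ for all $j$. The number $u^*g_i(X)u$ depends on $X$ only through $Xu$. So the sum of the two traces is negative at this $X$, a contradiction. ∎

**Lemma 2.2.** *There is $Z\in\Omega$ with $Z^*a=y$ if and only if $\sigma_t(a,y)\ge0$ for all $t\in(0,1)$.*

*Proof.* Necessity follows from (6). For sufficiency we may assume $a\ne0$, since $a=0$ forces $y=0$. For each $t$, the matrix

$$Z=Z_t+\frac{A_t^{-1}a\,(y-Z_t^*a)^*}{a^*A_t^{-1}a}$$

satisfies $Z^*a=y$ and $f_t(Z)\preceq0$.

Parametrize the affine space $\{Z^*a=y\}$ as $Z^\circ+GX$, where the columns of $G$ span $a^\perp$. Lemma 2.1 applies on this space to $f_\varepsilon-\varepsilon I$ and $f_{1-\varepsilon}-\varepsilon I$, for $0<\varepsilon<1/2$. The resulting points are bounded, because $f_\varepsilon+f_{1-\varepsilon}=2f_{1/2}$. Any limit point as $\varepsilon\to0$ is the required $Z$. ∎

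## 3. The two-ellipsoid Chebyshev radius

### 3.1. The relaxation: Definition and form

Let $\mu$ be a nonzero, finitely supported positive measure on $(0,1)$. Define

$$M_\mu=\int S_t^{-1}d\mu,\qquad \hat Z_\mu=\Big(\int Z_tS_t^{-1}d\mu\Big)M_\mu^{-1}, \tag{9}$$

$$K_\mu=\int\big[A_t^{-1}-(Z_t-\hat Z_\mu)S_t^{-1}(Z_t-\hat Z_\mu)^*\big]d\mu.$$

Thus $\hat Z_\mu$ is a matrix-weighted average of Tikhonov estimators. Integrating the last inequality in (6) and completing the square shows that

$$\Omega\subseteq\mathcal E_\mu:=\{Z:(Z-\hat Z_\mu)M_\mu(Z-\hat Z_\mu)^*\preceq K_\mu\}. \tag{10}$$

For concentric ellipsoids, averages of this kind are the quadratic interpolation norms of Donoghue [7].

**Definition 3.1.** *The relaxed radius $R=R(\Omega)$ is given by $R^2=\inf\{\|K_\mu\|: M_\mu\succeq I\}$.*

If $M_\mu\succeq I$, then $\|Z-\hat Z_\mu\|^2\le\|K_\mu\|$ on $\Omega$. The derivation of (10) applies unchanged to each amplification, so

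$$r(\Omega^{(k)})\le R(\Omega)\qquad\text{for all }k\ge1. \tag{11}$$

A measure with one atom gives the bound $\|A_t^{-1}\|\,\|S_t\|$ on the squared radius. For $p=1$, the infimum of this bound over $t$ is the RCC value. Hence $R=r$ for complex vectors, by [2].

**Proposition 3.2.** *$R^2$ is the value of an SDP with $N+1$ scalar variables and matrix inequalities of size at most $N$.*

*Proof.* Put $H=\int J_t^{-1}d\mu$. By (7),

$$M_\mu=-H_{22},\qquad \hat Z_\mu=H_{12}H_{22}^{-1},\qquad K_\mu=H_{11}-H_{12}H_{22}^{-1}H_{21}.$$

Taking a Schur complement, we find

$$R^2=\inf\Big\{\gamma:\ H_{22}\preceq-I,\ \ H\preceq\begin{pmatrix}\gamma I&0\\0&0\end{pmatrix},\ \ H\in\mathcal H\Big\}, \tag{12}$$

where $\mathcal H$ is the convex cone generated by the matrices $J_t^{-1}$. Taking the closure of $\mathcal H$ does not change the infimum, since $K_\mu$ is continuous and homogeneous in $H$ where $H_{22}\prec0$.

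Write $|\det J_t|J_t^{-1}=\sum_{j<N}t^jG_j$. Up to closure, $\mathcal H$ consists of the matrices $\sum_jm_jG_j$, where $m_0,\dots,m_{N-1}$ are the moments of a positive measure on $[0,1]$. These moment vectors are characterized by two Hankel matrix inequalities [12]. ∎

### 3.2. The complex domain

Set $\kappa=1+4\ln(3N^3)$. Since $N\ge2$, we have $\kappa\le20\ln N$. The following lemma adapts the random-sign rounding of Nemirovski, Roos, and Terlaky [14] to a curve of constraints. The conditioning of the curve plays no role.

**Lemma 3.3.** *Let $P(t)$ be a Hermitian matrix polynomial of degree at most $N$ and size $q\le N$, positive definite on $(0,1)$. For every $\Sigma\succeq0$ there is $d\in\mathbb F^q$ with*

$$\|d\|^2=\operatorname{tr}\Sigma/\kappa,\qquad d^*P(t)d\le\operatorname{tr}(P(t)\Sigma)\quad(0<t<1).$$

*Proof.* Assume $\Sigma\ne0$, and write $\Sigma=DD^*$, where $D$ has $q$ orthogonal columns. The matrix

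$$G(t)=\operatorname{Re}(D^*P(t)D)/\operatorname{tr}(P(t)\Sigma)$$

is real and positive semidefinite, with trace one. Each entry lies in $[-1,1]$ and is a ratio of real polynomials of degree at most $N$. A nonconstant entry takes each value at most $N$ times, so its total variation is at most $2N$. We can therefore choose at most $2N^3$ points $t_i$ such that every $t$ satisfies

$$\sum_{j,l}|G_{jl}(t)-G_{jl}(t_i)|\le1\quad\text{for some }i.$$

Let $s$ be uniform on $\{\pm1\}^q$, and let $g$ be an independent standard Gaussian. For a real unit vector $w$,

$$\mathbb E\,e^{(w^Ts)^2/4}=\mathbb E\,e^{g\,w^Ts/\sqrt2}\le\mathbb E\,e^{g^2/4}=\sqrt2.$$

Diagonalizing $G(t_i)$ and using convexity gives $\mathbb E\exp(s^TG(t_i)s/4)\le\sqrt2$. So the probability that $s^TG(t_i)s>4\ln(3N^3)$ for some $i$ is at most $2\sqrt2/3<1$. Hence some $s$ satisfies $s^TG(t)s\le\kappa$ for all $t$. Take $d=Ds/\sqrt\kappa$. ∎

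Rounding a point of the relaxation directly would produce cross terms, which can be much larger than the available slack when the intersection is thin. We avoid them by placing the rounded vector in a separate copy of the space. Lemma 2.2 then extends it to a feasible block matrix. Doing this once on each side of $Z$ leaves only two copies.

**Proposition 3.4.** *Over either field there is $\mathbf Y=(Y_{jl})_{j,l=1}^2\in\Omega^{(2)}$ with $\|Y_{21}\|\ge R/\kappa$.*

*Proof.* It suffices to treat $A_0,A_1\succ0$. Indeed, the pair $f_\varepsilon,f_{1-\varepsilon}$ has this property. Its relaxed radius is at least $R$, because it has fewer Tikhonov ellipsoids. The matrices $\mathbf Y$ obtained for these pairs are bounded, and any limit point as $\varepsilon\to0$ lies in $\Omega^{(2)}$.

*Step 1: duality.* By (12), no $H\in\mathcal H$ satisfies both $H_{22}+I\prec0$ and $H\prec\operatorname{diag}(R^2I,0)$. Separation gives $\Sigma\succeq0$ and $X\succeq0$, not both zero, with

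$$\operatorname{tr}\Sigma(H_{22}+I)+\operatorname{tr}X\big(H-\operatorname{diag}(R^2I,0)\big)\ge0\qquad(H\in\mathcal H).$$

As $\mathcal H$ is a cone, this yields

$$\operatorname{tr}(J_t^{-1}X)\ge\operatorname{tr}(S_t^{-1}\Sigma)\quad(0<t<1),\qquad\operatorname{tr}\Sigma\ge R^2\operatorname{tr}X_{11}.$$

If $X_{11}=0$, then $X=\operatorname{diag}(0,X_{22})$, and the first inequality forces $X_{22}=\Sigma=0$. We may therefore normalize $\operatorname{tr}X_{11}=1$. Decompose $X=\sum_{j=1}^N\binom{a_j}{-y_j}\binom{a_j}{-y_j}^*$. Then

$$\sum_j\|a_j\|^2=1,\qquad\operatorname{tr}\Sigma\ge R^2,\qquad\sum_j\sigma_t(a_j,y_j)\ge\operatorname{tr}(S_t^{-1}\Sigma). \tag{13}$$

*Step 2: rounding on the right.* Apply Lemma 3.3 with $P(t)=|\det J_t|S_t^{-1}$. We get $d\in\mathbb F^p$ with $\|d\|^2\ge R^2/\kappa$ and

$$\sigma_t(0,d)+\sum_j\sigma_t(a_j,y_j)\ge0\qquad(0<t<1).$$

By Lemma 2.2 for $\Omega^{(N+1)}$, there is $\mathbf Z\in\Omega^{(N+1)}$ with

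$$\mathbf Z^*(0,a_1,\dots,a_N)=(d,y_1,\dots,y_N).$$

Put $x=d/\|d\|$ and $(z_0,z_1,\dots,z_N)=\mathbf Z(x,0,\dots,0)$. Then $\sum_{j\ge1}a_j^*z_j=d^*x=\|d\|$. By the Cauchy–Schwarz inequality, $\Sigma'=\sum_{j\ge1}z_jz_j^*$ has trace at least $R^2/\kappa$.

*Step 3: rounding on the left.* Let $\sigma_t'$ and $S_t'$ be the objects associated with $\Omega^*$. The necessity part of Lemma 2.2, applied to $\mathbf Z^*\in(\Omega^*)^{(N+1)}$, gives

$$\sigma_t'(x,z_0)\ge\operatorname{tr}\big((S_t')^{-1}\Sigma'\big)\qquad(0<t<1).$$

Lemma 3.3 now provides $z\in\mathbb F^n$ with $\|z\|^2\ge R^2/\kappa^2$ and $\sigma'_t(x,z_0)+\sigma'_t(0,z)\ge0$ for all $t$. By Lemma 2.2 for $(\Omega^*)^{(2)}$, there is $\mathbf Y\in\Omega^{(2)}$ with $\mathbf Y(x,0)=(z_0,z)$. Thus $Y_{21}x=z$, and $\|Y_{21}\|\ge R/\kappa$. ∎

**Theorem 3.5.** *Let $\mathbb F=\mathbb C$, and let $\Omega$ be a set (5) satisfying the standing assumptions. Then*

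$$r(\Omega)\le R(\Omega)\le2\kappa\,r(\Omega)\le40\ln(n+p)\,r(\Omega).$$

*Proof.* The first inequality is (11). Take $\mathbf Y$ from Proposition 3.4. By (8) with $h=(1,e^{i\theta})/\sqrt2$,

$$Z(\theta)=\tfrac12\big(Y_{11}+Y_{22}+e^{i\theta}Y_{12}+e^{-i\theta}Y_{21}\big)\in\Omega\quad\text{for every }\theta.$$

If $Z_c$ is a Chebyshev center of $\Omega$, then

$$Y_{21}=\frac1\pi\int_0^{2\pi}e^{i\theta}\big(Z(\theta)-Z_c\big)\,d\theta.$$

Hence $R/\kappa\le\|Y_{21}\|\le2r(\Omega)$. ∎

*Remark 3.1.* For nearly optimal $\mu$, the estimate (9) has a certified error arbitrarily close to $R$. One may instead report any point of $\Omega$. Its worst-case error is then at most $2r(\Omega)$, and $2R$ is a computable bound on that error.

## 4. The real domain

Let the data be real, and let $\Omega_{\mathbb C}$ be the set of complex solutions of (5). The inclusion (10) also holds for $\Omega_{\mathbb C}$, so $R\ge r(\Omega_{\mathbb C})$. For the scalar constraints $(z\pm1)^2\le(1+\varepsilon)^2$, we have $r(\Omega)=\varepsilon$ but $R\ge\sqrt{2\varepsilon}$. An additional hypothesis is therefore necessary. It is enough for one constraint to have some room.

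**Definition 4.1.** *The set $\Omega$ has margin $\tau\in(0,1]$ if, for at least one $i\in\{0,1\}$, some $Z^\circ\in\Omega$ satisfies $f_i(Z^\circ)\preceq-\tau S_i$.*

In the model (1), this holds if the true parameter satisfies the prior bound and the actual noise satisfies $W^*W\preceq(1-\tau)Q_1$, because $S_1\preceq Q_1$.

We need a finite-dimensional inequality of Matsaev type [10]. Put $\ell=\lceil\log_2p\rceil$.

**Lemma 4.2.** *If the $p\times p$ matrix $T$ has eigenvalues $\lambda_j$, then $\|T\|_1\le\sum_j|\lambda_j|+\ell\,\|T-T^*\|_1$.*

*Proof.* In a Schur basis, $T$ is its diagonal plus the strictly upper triangular part of $T-T^*$. Split the strict upper triangle dyadically into $\ell$ levels. Each level is obtained by taking a block-diagonal part and then multiplying on both sides by projections. Neither operation increases the trace norm. ∎

**Lemma 4.3.** *If $\Omega$ has margin $\tau$ and $X+iY\in\Omega_{\mathbb C}$, with $X,Y$ real, then $\|Y\|\le(16/\tau+12\ell)\,r(\Omega)$.*

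*Proof.* Assume that the margin is in $f_1$. Choose a real rank-one matrix $F$ with $\|F\|_1=1$ and $\operatorname{tr}F^TY=\|Y\|$. Let $Z^\pm$ maximize $\pm\operatorname{tr}F^TZ$ over $\Omega$, and put

$$w=\operatorname{tr}F^T(Z^+-Z^-)\le2r(\Omega).$$

By strict feasibility there are real multipliers $P_i^\pm\succeq0$ such that

$$\operatorname{tr}P_i^\pm f_i(Z^\pm)=0,\qquad\pm F=2\sum_{i=0}^1A_i(Z^\pm-Z_i)P_i^\pm. \tag{14}$$

Set $P_i=P_i^++P_i^-$ and $q_\pm(\Delta)=\sum_i\operatorname{tr}(P_i^\pm\Delta^*A_i\Delta)$. Expanding the two Lagrangians about $Z^\pm$ and adding them gives, for every complex $Z$,

$$q_+(Z-Z^+)+q_-(Z-Z^-)+\sum_i\operatorname{tr}P_i\big(-f_i(Z)\big)=w. \tag{15}$$

On $\Omega_{\mathbb C}$ every term is nonnegative. Taking $Z=Z^\circ$ gives $\operatorname{tr}P_1S_1\le w/\tau$.

*The constraint with margin.* The matrices

$$\Gamma_\pm=A_1^{1/2}(Z^\pm-Z_1)S_1^{-1/2},\qquad\Gamma=A_1^{1/2}YS_1^{-1/2}$$

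are contractions, the last because it is the imaginary part of one. The matrix $P_1^\pm(Z^\pm-Z_1)^TA_1Y$ is similar, by $S_1^{1/2}$, to

$$S_1^{1/2}P_1^\pm S_1^{1/2}\,\Gamma_\pm^T\Gamma. \tag{16}$$

The trace norms of the two matrices (16) sum to at most $w/\tau$. Write $M(U)=(U-Z_0)^TA_0Y$. Then (14) implies

$$\|Y\|\le2w/\tau+2\operatorname{tr}\big(P_0^+M(Z^+)\big). \tag{17}$$

*The other constraint.* Write $P_0^\pm=P_0^{1/2}C_\pm P_0^{1/2}$, with real $C_\pm\succeq0$ and $C_++C_-=I$. Define

$$T=\sum_\pm C_\pm P_0^{1/2}M(Z^\pm)P_0^{1/2},\qquad T_X=P_0^{1/2}M(X)P_0^{1/2},$$

$$E_\pm=C_\pm P_0^{1/2}(X-Z^\pm)^TA_0YP_0^{1/2}.$$

Then $T_X=T+E_++E_-$. Using $C_\pm^2\preceq C_\pm$, the inequality $\|UV\|_1\le\|U\|_F\|V\|_F$, and (15) at $Z=X+iY$, we obtain

$$\|E_\pm\|_1\le q_\pm(X-Z^\pm)^{1/2}\big(q_+(Y)+q_-(Y)\big)^{1/2}\le w/2.$$

Consequently,

$$\operatorname{tr}\big(P_0^+M(Z^+)\big)=\operatorname{tr}(C_+T_X)-\operatorname{tr}E_+\le\|T\|_1+2w. \tag{18}$$

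We bound $\|T\|_1$ by Lemma 4.2. The eigenvalues of $T$ are those of $\sum_\pm P_0^\pm M(Z^\pm)$. Adding the two stationarity equations in (14) shows that this matrix equals

$$-\sum_\pm P_1^\pm(Z^\pm-Z_1)^TA_1Y.$$

By (16) and Weyl's inequality, $\sum_j|\lambda_j(T)|\le w/\tau$.

Next, $T_X-T_X^T$ is the imaginary part of $P_0^{1/2}f_0(X+iY)P_0^{1/2}$. This matrix is negative semidefinite, and its trace norm is at most $w$ by (15). Hence $\|T_X-T_X^T\|_1\le w$, and so $\|T-T^T\|_1\le3w$. Lemma 4.2 gives $\|T\|_1\le w/\tau+3\ell w$.

Substituting into (18) and (17) yields $\|Y\|\le(4/\tau+4+6\ell)w\le(8/\tau+6\ell)w$. ∎

**Theorem 4.4.** *Let $\mathbb F=\mathbb R$, and suppose that $\Omega$ satisfies the standing assumptions and has margin $\tau$. Then*

$$r(\Omega)\le R(\Omega)\le20\ln(n+p)\Big(\frac{17}\tau+12\lceil\log_2p\rceil\Big)\,r(\Omega).$$

*Proof.* Take the real matrix $\mathbf Y$ of Proposition 3.4. Applying (8) with $h=(1,\pm1)/\sqrt2$ shows that $Y_{12}+Y_{21}$ is a difference of two points of $\Omega$. Applying it over $\mathbb C$ with $h=(1,i)/\sqrt2$ shows that $(Y_{12}-Y_{21})/2$ is the imaginary part of a point of $\Omega_{\mathbb C}$. By Lemma 4.3,

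$$R/\kappa\le\|Y_{21}\|\le(1+16/\tau+12\ell)\,r(\Omega).\qquad∎$$

## 5. Examples and lower bounds

All data in this section are real, and the results hold for both $\mathbb F=\mathbb R$ and $\mathbb F=\mathbb C$.

### 5.1. One regularization parameter is not enough

Let $n=p=3$, $\xi>1$, and $D=\operatorname{diag}(\xi,1,\xi^{-1})$. Take

$$Z_0=Z_1=0,\qquad A_0=S_0=D,\qquad A_1=S_1=D^{-1}.$$

For every $t$, the matrix $A_t=S_t$ has the eigenvalue $1$ and an eigenvalue at least $\xi/2$. So every Tikhonov ellipsoid has radius at least $\sqrt{\xi/2}$.

On the other hand,

$$\int_0^1\frac{dt}{\pi\sqrt{t(1-t)}\,\big((1-t)a+tb\big)}=\frac1{\sqrt{ab}}\qquad(a,b>0).$$

Discrete approximations of this arcsine measure give $M_\mu\to I$ and $K_\mu\to I$. Since $\pm I\in\Omega$, we conclude that $r=R=1$.

### 5.2. Encoding a polytope

For $\Lambda\in\mathbb R^{m\times l}$ of rank $l$, put

$$\varrho=\max\{\|x\|:x\in\mathbb R^l,\ \|\Lambda x\|_\infty\le1\}.$$

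For complex $x$ we have $\|x\|\le\sqrt2\,\varrho\,\|\Lambda x\|_\infty$. We shall encode the $m$ constraints of this polytope in two matrix ellipsoids. Each constraint is tested at its own scale of $t$. The linear relations among the constraints are enforced by repeating them $m^2$ times and letting the violations accumulate.

Let $\Pi=I-\Lambda\Lambda^\dagger$ and $s=2m^3$. Identify $j=1,\dots,s$ with the triples $(b,i,\pm)$, where $b\le m^2$ and $i\le m$, in lexicographic order with $+$ before $-$. In $\mathbb R\oplus(\mathbb R^m)^{m^2}\oplus\mathbb R^s$, define

$$\varphi_j=\begin{cases}\big(1,\ \ \Pi e_i/m\text{ in slot }b,\ \ e_j/s\big),&j=(b,i,+),\\ \big(-1,\ \ 0,\ \ e_j/s\big),&j=(b,i,-).\end{cases}$$

These vectors are linearly independent. Let $\Phi$ have columns $\varphi_j$, and set

$$C=(\Phi^T\Phi)^{-1},\qquad E=\operatorname{diag}(\varepsilon_j),\qquad\varepsilon_j=(4s)^{-2j}.$$

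For $c\in\mathbb F^s$, write $c^{(b)}=(c_{(b,i,+)})_{i\le m}$. Define the $s\times s$ matrix $T$, padded with zero rows, by

$$Tc=m^{-1}\big(\Lambda^\dagger c^{(1)},\dots,\Lambda^\dagger c^{(m^2)},0\big).$$

Finally, let $\mathcal V\subset\mathbb F^{s\times s}$ be defined by $g_0\preceq0$ and $g_1\preceq0$, where

$$g_0(V)=V^*CV-ECE,\qquad g_1(V)=(V-I)^*C(V-I)-(I+E)C(I+E).$$

Direct expansion gives

$$(1-t)g_0(V)+tg_1(V)=(V-tI)^*C(V-tI)-(tI+E)C(tI+E). \tag{19}$$

In particular, $\mathcal V$ is strictly feasible by Lemma 2.1.

**Lemma 5.1.**

(i) *If $V\in\mathcal V$ and $g_0(V)+Ecc^*E\preceq0$, then $\|Tc\|\le13\varrho$.*

(ii) *Let $x_1,\dots,x_k\in\mathbb R^l$ satisfy $\sum_\nu(\Lambda x_\nu)_i^2\le1$ for every $i$. Then there are $\mathbf V\in\mathcal V^{(k)}$ and $\mathbf c\in\mathbb R^{ks}$ such that*

$$g_0^{(k)}(\mathbf V)+(I\otimes E)\mathbf c\mathbf c^*(I\otimes E)\preceq0,\qquad\|(I\otimes T)\mathbf c\|^2=\tfrac14\sum_\nu\|x_\nu\|^2,$$

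*where $g_0^{(k)}$ is the amplified constraint function.*

*Proof.* Put

$$\omega_j(t)=\frac{\varepsilon_j}{t+\varepsilon_j},\qquad F_c(t)=\sum_j\omega_j(t)c_j\varphi_j,\qquad\pi_u(c)=\sum_{j\le u}c_j\varphi_j.$$

Then

$$\|F_c(t)\|^2=(Ec)^*\big[(tI+E)C(tI+E)\big]^{-1}(Ec). \tag{20}$$

(i) By (19) and (20), $(1-t)\|F_c(t)\|^2\le1$ on $[0,1]$. Let $\beta=\max_u\|\pi_u(c)\|$, so that $\|c_j\varphi_j\|\le2\beta$ for every $j$. At $t_u=(4s)^{-2u-1}$, the weight $\omega_j$ is within $1/(4s)$ of $1$ for $j\le u$, and within $1/(4s)$ of $0$ for $j>u$. Hence

$$\|F_c(t_u)-\pi_u(c)\|\le\beta/2.$$

Since $t_u\le1/2$, it follows that $\beta\le2\sqrt2\le3$.

As $\|\varphi_j\|\ge1$, we get $|c_j|\le6$. The middle component of $\pi_s(c)$ gives $\sum_b\|\Pi c^{(b)}\|^2\le9m^2$. Because $\Lambda\Lambda^\dagger c^{(b)}=c^{(b)}-\Pi c^{(b)}$,

$$\|\Lambda^\dagger c^{(b)}\|\le\sqrt2\,\varrho\,\big(6+\|\Pi c^{(b)}\|\big).$$

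The triangle inequality in $\mathbb R^{m^2}$ yields $\|Tc\|\le9\sqrt2\,\varrho\le13\varrho$.

(ii) Let $c_\nu$ have the entry $(\Lambda x_\nu)_i/2$ in all positions $(b,i,\pm)$, and put $\mathbf c=(c_1,\dots,c_k)$. Then $\|Tc_\nu\|=\|x_\nu\|/2$.

Consider $\sum_\nu\|\pi_u(c_\nu)\|^2$ for a fixed $u$. In the first component the completed pairs cancel, so this component contributes at most $1/4$. In the middle component the completed blocks vanish because $\Pi\Lambda=0$, so it contributes at most $1/(4m)$. The last component contributes at most $1/(4s)$. The total is at most $3/4$.

The weights $\omega_j(t)$ lie in $[0,1]$ and decrease with $j$. By summation by parts, $F_c(t)$ is a convex combination of $0$ and the $\pi_u(c)$, with coefficients independent of $c$. Thus $\sum_\nu\|F_{c_\nu}(t)\|^2\le3/4$ on $[0,1]$.

By (19) and (20), the convex combination with weight $t$ of the two required constraints is negative definite at $\mathbf V=tI$. Lemma 2.1 completes the proof. ∎

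### 5.3. Hardness of approximation

We use two known results on the width of a set of $\nu$ rational points in arbitrary dimension. Approximating the width within any constant factor is NP-hard [5]. Moreover, for some $\delta>0$, no polynomial-time algorithm approximates it within $(\log\nu)^\delta$ unless NP has quasi-polynomial-time algorithms [17]. For points that span the space affinely, the width equals $1/\varrho$ when the rows of $\Lambda$ are their pairwise differences.

**Theorem 5.2.** *Consider sets (5) with rational data satisfying the standing assumptions, over either field. Unless P = NP, no polynomial-time algorithm approximates $r(\Omega)$ within a constant factor. For some $\delta'>0$, none achieves the factor $(\log N)^{\delta'}$ unless NP has quasi-polynomial-time algorithms.*

*Proof.* Given a rational $\Lambda$, let $\Omega$ consist of the $(s+1)\times s$ matrices $Z=\binom V{c^*E}$ with

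$$g_0(V)+Ecc^*E\preceq0,\qquad g_1(V)\preceq0.$$

This is a set (5), with $A_0=\operatorname{diag}(C,1)$ and $A_1=\operatorname{diag}(C,0)$. Its data are computable in polynomial time.

Put $U_L=\operatorname{diag}(0,\dots,0,1)$ and $U_R=E^{-1}T^T$. The only nonzero row of $U_LZU_R$ is $(Tc)^*$. The set $U_L\Omega U_R$ is symmetric about zero, so Lemma 5.1 with $k=1$ gives

$$\varrho/2\le r(U_L\Omega U_R)\le13\varrho.$$

Now set $\Omega'=(U_L+\eta I)\,\Omega\,(U_R+\eta I)$ with $\eta>0$. Its Hausdorff distance from $U_L\Omega U_R$ is at most

$$\eta\,(1+\|U_R\|+\eta)\,\|A_0^{-1}\|^{1/2}\|ECE\|^{1/2}.$$

Since $\varrho\ge1/\|\Lambda\|$, a rational $\eta$ of polynomial length makes this at most $\varrho/4$. At most $s$ values of $\eta$ make $U_R+\eta I$ singular, and we avoid them.

Then $\Omega'$ is a set (5) with $N=4m^3+1$ and $\varrho/4\le r(\Omega')\le14\varrho$. An $\alpha$-approximation of $r(\Omega')$ therefore gives a $56\alpha$-approximation of $\varrho$, and both claims follow. ∎

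### 5.4. The logarithm is attained

The preceding construction can force a loss of order $\sqrt{\ln N}$ in one of the two roundings of Proposition 3.4. We now force it in both.

**Theorem 5.3.** *There is an absolute constant $c_0>0$ such that, over either field and for arbitrarily large $N$, some set (5) satisfying the standing assumptions has $R(\Omega)\ge c_0\ln N\cdot r(\Omega)$.*

*Proof.* Let the rows of $\Lambda$ form a $1/2$-net of the unit sphere of $\mathbb R^l$, with $m\le5^l$. Then $\varrho\le2$, and the standard basis satisfies the hypothesis of Lemma 5.1(ii) with $k=l$.

Replace $V$ by $C^{1/2}V(ECE)^{-1/2}$, and put $d=(ECE)^{-1/2}Ec$. In these coordinates,

$$\mathcal V=\{V:\|V\|\le1,\ \|U_1(V-V_c)U_2\|\le1\}$$

for some $V_c$ and invertible $U_1,U_2$. Also $Tc=\tilde Td$ for a square matrix $\tilde T$. With $D_V=(I-V^*V)^{1/2}$, Lemma 5.1 gives the following two facts.

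(a) $\|\tilde TD_V\|\le26$ for every $V\in\mathcal V$.

(b) There are $\mathbf V\in\mathcal V^{(l)}$ and $\mathbf d=D_{\mathbf V}\mathbf h$, with $\|\mathbf h\|\le1$, such that $\|(I\otimes\tilde T)\mathbf d\|^2=l/4$.

For $\xi>0$, let $\Omega_\xi$ consist of the contractions $X=\begin{pmatrix}V&Y\\Z&\tilde V^*\end{pmatrix}$ satisfying

$$\left\|\begin{pmatrix}U_1&0\\0&\xi^{-1}U_2^*\end{pmatrix}\begin{pmatrix}V-V_c&Y\\Z&(\tilde V-V_c)^*\end{pmatrix}\begin{pmatrix}U_2&0\\0&\xi U_1^*\end{pmatrix}\right\|\le1+\frac{\|U_2\|^2}\xi. \tag{21}$$

This is an intersection of two matrix ellipsoids. It is strictly feasible, as one sees by taking $Y=Z=0$ and $V=\tilde V$ strictly feasible for $\mathcal V$.

We use the standard description of triangular contractions [8, Chapter IV]. For contractions $V$ and $\tilde V$, the matrix $\begin{pmatrix}V&0\\Z&\tilde V^*\end{pmatrix}$ is a contraction if and only if $Z=D_{\tilde V}\Gamma D_V$ for some contraction $\Gamma$.

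Every limit point of $\Omega_\xi$ as $\xi\to\infty$ has $Y=0$ and $V,\tilde V\in\mathcal V$. Hence (a) gives

$$\limsup_{\xi\to\infty}\ \max_{X\in\Omega_\xi}\|\tilde TZ\tilde T^*\|\le26^2. \tag{22}$$

On the other hand, the two matrices

$$\mathbf X_\pm=\begin{pmatrix}\mathbf V&0\\\pm\mathbf d\mathbf d^*&\mathbf V^*\end{pmatrix}$$

are contractions by (b). In the amplified form of (21), their diagonal part has norm at most $1$, and their corner has norm at most $\|U_2\|^2/\xi$. After reordering blocks, they therefore lie in $\Omega_\xi^{(l)}$. Their corners, weighted by $I\otimes\tilde T$ on the left and by its adjoint on the right, are at distance $l/2$ from each other.

Fix a large $\xi$, and put

$$\Omega=\big(\operatorname{diag}(0,\tilde T)+\eta I\big)\,\Omega_\xi\,\big(\operatorname{diag}(\tilde T^*,0)+\eta I\big),$$

where $\eta>0$ is small and both factors are invertible. By (22), $r(\Omega)\le700$. By (11),

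$$R(\Omega)\ge r(\Omega^{(l)})\ge l/5.$$

Finally, $N=4s\le8\cdot125^l$, which proves the claim. ∎

The proof uses only property (11) of $R$. The same lower bound therefore holds for every certificate of the radius that remains valid under amplification.

## 6. Extension to other enclosing sets

In robust control one often needs to verify that $\Omega$ lies in a prescribed matrix ellipsoid. Theorem 3.5 shows that the averages (10) do this with a logarithmic loss.

**Corollary 6.1.** *Let $\mathbb F=\mathbb C$, let $U,V$ be invertible, and suppose that $\|U(Z-Z_c)V\|\le1$ for all $Z\in\Omega$. Then there is a measure $\mu$ such that*

$$\Omega\subseteq\mathcal E_\mu\subseteq\{Z:\|U(Z-Z_c)V\|\le82\ln N\}.$$

*Proof.* The construction of $\mathcal E_\mu$ commutes with the map $Z\mapsto UZV$, so we may take $U$ and $V$ to be identities. Then $r(\Omega)\le1$. By Theorem 3.5, for every $\varepsilon>0$ some $\mathcal E_\mu$ has diameter at most $80\ln N+\varepsilon$. This set contains a point within distance $1$ of $Z_c$, and $1<2\ln N$. ∎

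## 7. Conclusion

For a complex vector, one Tikhonov ellipsoid determines the Chebyshev radius. For a matrix, one such ellipsoid may be arbitrarily conservative, and even a constant-factor approximation of the radius is NP-hard. Averaging along the Tikhonov path gives a certified bound whose worst-case ratio in the complex domain is exactly of order $\ln(n+p)$.

Our real-domain guarantee requires a margin in one constraint. We do not know whether a different efficient method achieves a polylogarithmic factor for all real instances. It is also open whether $\ln(n+p)$ in Theorem 3.5 can be replaced by a function of $\min(n,p)$.
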